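\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dd}{\,{\rm d}}

\title{\bf Beta regression with unknown precision and design has moment-type estimators exactly when its analytic link is algebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformed likelihood scores give estimators of the beta shape parameters that are functions of a few sample averages. We determine when such estimators exist for beta regression with an intercept, bounded covariates of unknown distribution, an unknown constant precision and an analytic link. They exist if and only if the link is an algebraic function. For an algebraic link and a compact parameter set, a semialgebraic function of finitely many mixed sample moments is strongly consistent under every nondegenerate design. If the design has a density, this estimator is root-$n$ consistent, and one Fisher-scoring step makes it efficient. For every other link, including the logit, probit, complementary log-log and Cauchy links, no procedure that stops after finitely many averages is Fisher consistent for all designs on an open parameter set. The averaged functions are subject only to an integrability condition, and each may be chosen after seeing the preceding averages. For the logit link the obstruction is due entirely to the unknown precision. The proof sets the recurrence satisfied by beta integrals against the fact that the mean is unchanged when both shapes are rescaled.
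\end{abstract}

\section{Introduction}

An estimator that depends on the data through a fixed list of averages can be computed in one pass, updated as observations arrive, and used to start a one-step efficient procedure. Closed-form estimators of moment type have this structure. Much work has gone into finding them for models in which maximum likelihood (ML) requires iteration.

For the gamma distribution, \citet{YeChen} obtained such estimators from the score of an auxiliary power parameter. Versions for the beta distribution are due to \citet{Tamae}, \citet{Papadatos} and \citet{ChenXiao}, and \citet{Ebner} developed a general method based on Stein identities. \citet{Vila} derived several beta estimators from the scores of transformed models. They wrote the resulting class as $\xi(\overline{\boldsymbol X})$, with $\overline{\boldsymbol X}$ a vector of sample averages, and added likelihood-guided selection and one Fisher-scoring step. They left extensions to other models open.

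Proportions usually come with covariates, and the standard model is then the beta regression of \citet{Ferrari}, which is fitted iteratively. The shortcuts known for related regression models either restrict the design or are approximate. \citet{Brouste} treat categorical covariates. \citet{Erdogdu} use the approximate proportionality of the coefficients to those of least squares. \citet{Huggins} construct approximate sufficient statistics, and \citet{Teplitsky} obtain closed forms for gamma regression in the limit of large precision. None of these results decides whether beta regression has an estimator of the form $\xi(\overline{\boldsymbol X})$ that is consistent whatever the design.

In this paper, we answer that question for every analytic link $g$, when the precision is an unknown constant and the covariates are bounded. We show that
\begin{enumerate}
\item[(i)] if $g$ is algebraic, then on every compact parameter set finitely many mixed moments give an estimator that is consistent under all nondegenerate designs, and a second pass gives an efficient estimator when the design has a density;
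\item[(ii)] for one symmetric link onto the real line, there is an explicit estimator valid on the whole parameter space;
\item[(iii)] if $g$ is not algebraic, then no finite, adaptively chosen sequence of averages of suitably integrable functions determines the coefficients for all designs, even locally in the parameter;
\item[(iv)] in the latter case, no sequence of measurable functions of a fixed list of smooth, square-integrable averages is consistent for all designs.
\end{enumerate}
In particular, selecting among finitely many moment-type candidates and then taking finitely many Fisher-scoring steps cannot give a Fisher consistent estimator in the logit model.

Some of the tools have earlier sources. Applying a polynomial in an integration-by-parts operator to obtain functions of mean zero is the method of \citet{Wijsman}. Bounding the number of expectations needed to identify a functional by linear-algebraic arguments is familiar from elicitation theory \citep{Frongillo}. The rationality argument in Section~\ref{sec:reduction} is of the kind used by \citet{Timorin} for maps that send lines into hyperplanes, and the use of derivations to prove transcendence follows \citet{Ax}. The main new step is Theorem~\ref{thm:rigid}, which is specific to the two-parameter beta family. No argument at a single value of the precision can replace it (Remark~\ref{rem:known}).

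The paper is organized as follows. Section~\ref{sec:model} gives the definitions and the main theorem. Section~\ref{sec:scores} introduces the transformed-score operator and the explicit example, and Section~\ref{sec:positive} treats all algebraic links. Section~\ref{sec:reduction} reduces the converse to a statement about beta integrals, which is proved in Section~\ref{sec:rigid}. Section~\ref{sec:negative} derives the nonexistence results. Section~\ref{sec:conclusion} concludes, and the Appendix contains three auxiliary lemmas.

\section{The Beta regression model}\label{sec:model}

Write $\E_{\mu,\phi}$ for expectation when $Y\sim{\rm Beta}(\alpha,\beta)$, where
\[
\alpha=\mu\phi,\qquad \beta=(1-\mu)\phi,\qquad 0<\mu<1,\quad \phi>0 .
\]
A \emph{link} is a real-analytic function $g$ on $(0,1)$ with $g'>0$. Its range is denoted by $I$ and its inverse by $G$. The link is \emph{algebraic} if $P(\mu,g(\mu))\equiv0$ for some nonzero polynomial $P$, and \emph{transcendental} otherwise.

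The covariate $X$ takes values in $\mathcal X=[-1,1]^p$, $p\geqslant1$. Its law $\nu$ is the \emph{design}. A design is \emph{nondegenerate} if it is not carried by an affine hyperplane, and \emph{regular} if it has a continuous, strictly positive density on $\mathcal X$. Given $X=x$, the response is beta distributed with precision $\phi$ and mean $G(\eta_b(x))$, where
\[
\eta_b(x)=b_0+b_1x_1+\dots+b_px_p .
\]
The parameter $\theta=(b,\phi)$ ranges over the open set $\Theta=\{\eta_b(\mathcal X)\subset I,\ \phi>0\}$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$.

A Borel function $h(x,y)$ is \emph{admissible} if $\E_{\mu,\phi}|h(x,Y)|$ is bounded when $x\in\mathcal X$ and $(\mu,\phi)$ stays in any compact subset of $(0,1)\times(0,\infty)$. Polynomials are admissible. So are the log-likelihood and its derivatives at any fixed parameter value.

An \emph{averaging procedure} is a deterministic rule of the following kind. Given the values of the averages obtained so far, it either stops and returns a vector, or requests the average $n^{-1}\sum_ih(X_i,Y_i)$ of one more admissible function. The rule does not involve $n$. We assume no continuity and no bound on the number of requests. The procedure is \emph{Fisher consistent} on $U\subset\Theta$ if, for every $\theta\in U$ and every regular design, it stops and returns $b$ when each request is answered by the exact expectation.

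\begin{theorem}\label{thm:main}
For a link $g$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The link is algebraic.
\item[(b)] For every compact $K\subset\Theta$, some semialgebraic function of finitely many mixed sample moments of $(X,Y)$ is Fisher consistent and strongly consistent for $\theta$, for all $\theta\in K$ and all nondegenerate designs.
\item[(c)] Some averaging procedure is Fisher consistent on some nonempty open subset of $\Theta$.
\end{itemize}
\end{theorem}

It is clear that (b) implies (c). We prove that (a) implies (b) in Section~\ref{sec:positive}, and that (c) implies (a) in Section~\ref{sec:negative}.

The logit, probit, log-log, complementary log-log and log links are transcendental, since at $0$ they are unbounded but grow more slowly than any power. The Cauchy link is transcendental because its continuation has infinitely many zeros. The link $\{\mu^\lambda-(1-\mu)^\lambda\}/\lambda$, $\lambda\neq0$, which tends to the logit as $\lambda\to0$, is algebraic exactly when $\lambda$ is rational.

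\section{Transformed scores and a closed-form estimator}\label{sec:scores}

Transform $Y$ along a one-parameter family of maps with velocity $y(1-y)m(y)$. The score in the auxiliary parameter has mean zero, that is,
\begin{equation}\label{eq:stein}
\E_{\mu,\phi}\bigl[Y(1-Y)m'(Y)+\phi(\mu-Y)m(Y)\bigr]=0 .
\end{equation}
The power transformation of \citet{Vila} corresponds to $m(y)=\log(y)/(1-y)$. We need only polynomial $m$, for which \eqref{eq:stein} is an integration by parts. Define
\[
T_\phi m=y\,m-\phi^{-1}y(1-y)\,m' .
\]
Then \eqref{eq:stein} reads $\E_{\mu,\phi}[T_\phi m]=\mu\,\E_{\mu,\phi}[m]$. Hence, for every polynomial $Q$,
\begin{equation}\label{eq:calculus}
\E_{\mu,\phi}[Q(T_\phi)m]=Q(\mu)\,\E_{\mu,\phi}[m].
\end{equation}
We also need the effect of using a wrong precision $\phi'=\phi+\tau$. Applying \eqref{eq:stein} to a product $mf$ of polynomials gives
\begin{equation}\label{eq:adjoint}
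\E_{\mu,\phi}[f\,T_{\phi'}m]=\E_{\mu,\phi}[m\,T^*f],
\qquad
T^*y^j=\frac{(\mu\phi+j)y^j+(\tau-j)y^{j+1}}{\phi'} .
\end{equation}

\begin{example}[A link with explicit estimators]\label{ex:explicit}
Let
\[
g(\mu)=\frac1{1-\mu}-\frac1\mu ,
\]
which maps $(0,1)$ onto $\R$. Put $U=2Y-1$, $Z=Y(1-Y)$ and $\zeta=(1+1/\phi)g(\mu)$. The beta moments give
\[
\E[Z]=\frac{\phi\,\mu(1-\mu)}{\phi+1},\qquad
\E[U]=\zeta\,\E[Z],\qquad
\zeta\,\E[ZU]=\frac{\phi(2\mu-1)^2}{\phi+2}.
\]
Since $U^2=1-4Z$, it follows that $\phi\,\E[U^2-\zeta ZU]=\E[4Z+2\zeta ZU]>0$. With $\widetilde X_i=(1,X_i^\top)^\top$, set
\begin{gather*}
\widehat\gamma=\Bigl(\sum_iZ_i\widetilde X_i\widetilde X_i^\top\Bigr)^{-1}\sum_iU_i\widetilde X_i,
\qquad \widehat\zeta_i=\widetilde X_i^\top\widehat\gamma,\\
\widehat\phi=\frac{\sum_iZ_i(4+2\widehat\zeta_iU_i)}{\sum_iU_i(U_i-\widehat\zeta_iZ_i)},
\qquad
\widehat b=\frac{\widehat\phi}{1+\widehat\phi}\,\widehat\gamma .
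\end{gather*}
These are rational functions of averages of bounded variables, and their denominators have nonzero limits. By the strong law and the delta method, $(\widehat b,\widehat\phi)$ is strongly consistent and asymptotically normal for every $\theta\in\Theta$ and every nondegenerate design.
\end{example}

\begin{remark}\label{rem:known}
If $\phi$ is known, the logit link presents no obstruction. It is holomorphic on $0<{\rm Re}\,\mu<1$ and bounded on closed substrips, while $B(s,\phi-s)$ decays exponentially along vertical lines. Laplace inversion, as in \citet{Washio}, shows that
\[
m_\phi(y)=\frac{(1+e^z)^\phi}{2\pi i}\int_{{\rm Re}\,s=\phi/2}g(s/\phi)B(s,\phi-s)e^{-sz}\dd s,
\qquad z=\log\frac y{1-y},
\]
satisfies $\E_{\mu,\phi}[m_\phi(Y)]=g(\mu)$. Least squares applied to the $m_\phi(Y_i)$ is then consistent.
\end{remark}

\section{Estimators for algebraic links and their asymptotic behavior}\label{sec:positive}

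Let $\overline M_L$ be the vector of sample averages of the monomials in $(x,y)$ of degree at most $L$, and let $M_L(\theta,\nu)$ be its expectation.

\begin{theorem}\label{thm:positive}
Let $g$ be algebraic and let $K\subset\Theta$ be compact. There exist $L$ and a semialgebraic map $\xi$ with values in $\Theta$ such that, for all $\theta\in K$ and all nondegenerate $\nu$,
\[
\xi(M_L(\theta,\nu))=\theta
\qquad\text{and}\qquad
\widehat\theta=\xi(\overline M_L)\stackrel{\rm a.s.}{\longrightarrow}\theta .
\]
If $\nu$ has a density, then $\widehat\theta-\theta=O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
Enlarge $K$ so that $K=\{\theta:\eta_b(\mathcal X)\subset J,\ \phi\in J'\}$, with $J\subset I$ and $J'\subset(0,\infty)$ compact intervals.

\medskip
{\bf Two estimating functions.} Let $P$ be a nonzero real polynomial of least degree with $P(G(\eta),\eta)\equiv0$. By minimality, $P(\cdot,\eta)$ is a nonzero polynomial for every $\eta\in I$. It has a root, so it is not constant. Also by minimality, the analytic function
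\[
W(\eta)=\partial_\mu P(G(\eta),\eta)\,G'(\eta)
\]
is not identically zero. Choose a polynomial $\omega$ such that $W/\omega$ extends to a continuous positive function on $J$. For a polynomial $m(y;\eta,\phi)$ to be chosen, put
\[
\psi_1(\cdot\,;\eta,\phi)=P(T_\phi,\eta)1,\qquad
\psi_2(\cdot\,;\eta,\phi)=P(T_\phi,\eta)^2\,m(\cdot\,;\eta,\phi).
\]
Both are polynomials in $(y,\eta)$. Let $\Psi_i=\E_{G(\eta),\phi}[\psi_i(Y;\eta',\phi')]$, $\Delta=\eta-\eta'$ and $\tau=\phi'-\phi$. When $\tau=0$, \eqref{eq:calculus} gives $\Psi_1=P(G(\eta),\eta')$ and $\Psi_2=O(\Delta^2)$.

When $\Delta=0$, \eqref{eq:adjoint} gives $\Psi_2=\E[m\,\pi]$ with $\pi=P(T^*,\eta)^21$, and $\pi=0$ at $\tau=0$. If $P(\cdot,\eta)^2$ has degree $k\geqslant2$ and leading coefficient $a$, the coefficient of $y^k$ in $\pi$ is
\[
a\,(\phi')^{-k}\,\tau(\tau-1)\cdots(\tau-k+1).
\]
Hence $\rho=\partial_\tau\pi|_{\tau=0}$ is a nonzero polynomial in $y$ for each $(\eta,\phi)$. It is continuous on $[0,1]\times J\times J'$, so $\E[\rho^2]$ is bounded away from zero. Take $m$ so close to $\rho$, uniformly, that $\kappa=\E[m\rho]$ also has a positive lower bound. Taylor's formula now gives, uniformly for $\eta,\eta'\in J$ and $\phi,\phi'\in J'$,
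\begin{equation}\label{eq:taylor}
\Psi_1=W(\eta')\Delta+O(\Delta^2+|\tau|),\qquad
\Psi_2=\kappa(\eta,\phi)\tau+O(\Delta^2+\tau^2).
\end{equation}

\medskip
{\bf Identification.} Let $0<\varepsilon<1$. Hermite interpolation at the zeros of $\omega$, followed by the Weierstrass theorem, gives a polynomial $q$ with $|G-q|\leqslant\varepsilon|\omega|$ on $J$. For $\theta,\theta'\in K$, regard $\eta=\eta_b(x)$, $\eta'=\eta_{b'}(x)$, $\Delta$, $\omega=\omega(\eta')$ and $q=q(\eta')$ as functions of $x$. Choose $L$, independently of $\theta$ and $\theta'$, to bound the degrees in $(x,y)$ of
\[
\psi_2(y;\eta',\phi'),\quad \Delta\omega\,\psi_1(y;\eta',\phi'),\quad \Delta^3(y-q),\quad y(1-y),\quad \Delta^4,\quad \Delta^2\omega^2,\quad q(1-q).
\]
Suppose that $M_L(\theta,\nu)=M_L(\theta',\nu')$, with $\nu$ arbitrary and $\nu'$ nondegenerate. Each listed function then has the same expectation under the two laws. Write $\langle\cdot\rangle$ for integration against $\nu$. The constants $C$ in this step do not depend on $\varepsilon$, on the parameters or on the designs.

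The first two functions have mean zero under $(\theta',\nu')$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ineq12}
|\tau|\leqslant C\bigl(\langle\Delta^2\rangle+\tau^2\bigr),\qquad
\langle\Delta^2\omega^2\rangle\leqslant C\bigl(\langle\Delta^4\rangle+\tau^2\bigr).
\end{equation}
The third function gives
\[
\bigl\langle\Delta^3\{G(\eta)-G(\eta')\}\bigr\rangle
=\int\Delta^3\{G(\eta')-q\}\dd(\nu'-\nu)
\leqslant2\varepsilon\langle\Delta^4\rangle^{1/2}\langle\Delta^2\omega^2\rangle^{1/2}.
\]
Since $G'>0$ on $J$, we obtain
\begin{equation}\label{eq:ineq3}
\langle\Delta^4\rangle\leqslant C\varepsilon^2\langle\Delta^2\omega^2\rangle .
\end{equation}
In particular $\langle|\Delta|\rangle\leqslant C\varepsilon^{1/2}$. With $V=G(1-G)$, the fourth function gives
\[
\frac{\phi}{\phi+1}\int V(\eta)\dd\nu=\frac{\phi'}{\phi'+1}\int V(\eta')\dd\nu' .
\]
Both integrals are bounded away from zero and lie within $C\varepsilon^{1/2}$ of $\langle q(1-q)\rangle$. Thus $|\tau|\leqslant C\varepsilon^{1/2}$. For small $\varepsilon$, the first inequality in \eqref{eq:ineq12} yields $\tau^2\leqslant C\langle\Delta^4\rangle$. The second one and \eqref{eq:ineq3} then yield $\langle\Delta^4\rangle\leqslant C\varepsilon^2\langle\Delta^4\rangle$. Fix $\varepsilon$ small enough, and with it $L$. We conclude that $\tau=0$ and $\int\Delta^4\dd\nu'=0$, so $\theta=\theta'$.

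\medskip
{\bf The estimator.} Let $\mathcal S$ be the set of pairs $(\theta,M_L(\theta,\nu))$, with $\theta\in K$ and $\nu$ any probability measure on $\mathcal X$. It is compact. The function $G$ is semialgebraic on $J$, and beta moments are rational in $(\mu,\phi)$. By the theorems of Carath\'eodory and Tarski--Seidenberg, $\mathcal S$ is semialgebraic. Among the points $(\theta,t')\in\mathcal S$ that minimize $|t-t'|$, let $\xi(t)$ be the lexicographically smallest $\theta$. This map is semialgebraic. Identification gives $\xi(M_L(\theta,\nu))=\theta$ for nondegenerate $\nu$. Together with compactness and the strong law, it also gives strong consistency.

\medskip
{\bf The rate.} Let $(\theta',\nu')$ be the true pair, with $\nu'$ having a density, and let $(\theta,\nu)$ be a fitted pair. Constants may now depend on the true pair. The two moment vectors differ by at most $e_n=2|\overline M_L-M_L(\theta',\nu')|=O_p(n^{-1/2})$, and $d_n=|\theta-\theta'|\to0$ almost surely. The function $\psi_2$ gives $|\tau|\leqslant C(e_n+d_n^2)$.

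If $\eta'$ is not constant, then $\omega(\eta')\neq0$ almost everywhere. Hence $\langle\Delta^2\omega^2\rangle\geqslant|b-b'|^2/C$ for large $n$, and the function $\Delta\omega\psi_1$ gives $|b-b'|\leqslant C(e_n+d_n^2+|\tau|)$. If $\eta'$ is constant, then $\Delta\{y-G(\eta')\}$ is a polynomial with true mean zero, and it gives $|b-b'|\leqslant Ce_n$ for large $n$. In both cases $d_n\leqslant C(e_n+d_n^2)$, which proves the rate.
\end{proof}

Let $\ell_n$ be the conditional log-likelihood. Let $\mathcal I_n(\theta)$ be the average of the conditional Fisher information over the $X_i$, and let $\mathcal I(\theta)$ be its expectation.

\begin{corollary}\label{cor:onestep}
If $g$ is algebraic, $\theta\in K$ and $\nu$ has a density, then
\[
\widetilde\theta=\widehat\theta+n^{-1}\mathcal I_n(\widehat\theta)^{-1}\nabla\ell_n(\widehat\theta)
\]
satisfies $\sqrt n(\widetilde\theta-\theta)\to N(0,\mathcal I(\theta)^{-1})$ in distribution.
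\end{corollary}

\begin{proof}
The matrix $\mathcal I(\theta)$ is positive definite. Near $\theta$, the derivatives of the log-density up to order three are bounded by $C(1+|\log y|+|\log(1-y)|)$. Hence $\mathcal I_n(\widehat\theta)\to\mathcal I(\theta)$ and
\[
n^{-1}\nabla\ell_n(\widehat\theta)=n^{-1}\nabla\ell_n(\theta)-\mathcal I(\theta)(\widehat\theta-\theta)+o_p(n^{-1/2}).
\]
The central limit theorem completes the proof.
\end{proof}

\section{Reduction to a relation between beta integrals}\label{sec:reduction}

Let $\mathcal H$ be a finite-dimensional space of admissible functions, taken modulo equality almost everywhere. Call $\theta$ \emph{singular} for $\mathcal H$ if some nonzero $h\in\mathcal H$ has $\E_\theta[h(X,Y)\mid X=x]=0$ for almost every $x$.

We use the following fact twice. If a real-analytic matrix function on a connected open set has a nontrivial kernel at each point, then it has an analytic kernel vector that is not identically zero. This follows from Cramer's rule, applied to a largest minor that does not vanish identically.

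\begin{proposition}\label{prop:reduction}
The set of singular parameters is closed in $\Theta$. If it has an interior point, then the following condition holds.
\begin{itemize}
\item[(R)] There are functions $v=(v_1,\dots,v_N)$ on $(0,1)$, linearly independent modulo null functions and integrable under every beta law, and analytic maps $c_0,\dots,c_d:(0,\infty)\to\R^N$, not all identically zero, such that
\[
\sum_{l=0}^dg(\mu)^l\,c_l(\phi)\cdot\E_{\mu,\phi}[v(Y)]=0,\qquad 0<\mu<1,\quad\phi>0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $h=(h_1,\dots,h_k)$ be a basis of $\mathcal H$ and put $H(x,\theta)=\E_\theta[h(x,Y)\mid X=x]$. By admissibility, $H(x,\cdot)$ extends holomorphically near each $\theta$, with a neighborhood and a bound independent of $x$. So $\Gamma(\theta)=\int HH^\top\dd x$ is analytic. The singular set is $\{\det\Gamma=0\}$, which is closed.

Suppose that it contains an open ball $U$, and let $c(\theta)$ be an analytic kernel vector of $\Gamma$ on $U$ with $c(b^*,\phi^*)\neq0$ at some point. Using a countable dense subset of $U$, we see that for almost every $x$
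\begin{equation}\label{eq:kernel}
c(\theta)\cdot H(x,\theta)=0\qquad\text{for all }\theta\in U .
\end{equation}
The function $c(b^*,\phi^*)\cdot h(x,\cdot)$ is nonnull for a set of $x$ of positive measure. In that set, choose points $x^{(1)},x^{(2)},\dots$ that satisfy \eqref{eq:kernel} and have distinct first coordinates. For all $\phi$ near $\phi^*$ outside a countable set, every $c(b^*,\phi)\cdot h(x^{(m)},\cdot)$ is nonnull. Fix such a $\phi$, and fix $b_j=b_j^*$ for $j\geqslant2$.

Let $\K$ be the field of meromorphic functions of $(b_0,b_1)$ on a small bidisc about $(b_0^*,b_1^*)$. On $\K(t)$ consider the derivation
\[
\mathcal D=\frac{\partial}{\partial b_1}-t\,\frac{\partial}{\partial b_0}.
\]
The $\K(t)$-span of $c,\mathcal Dc,\mathcal D^2c,\dots$ is stable under $\mathcal D$. If $r$ is a vector of its reduced echelon basis, then $\mathcal Dr$ lies in the span and vanishes in the pivot positions, so $\mathcal Dr=0$. By Lemma~\ref{lem:constants}, after clearing denominators, the span has a basis of vectors $r_i(t,b_0+b_1t)$ with $r_i$ polynomial.

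Express each $r_i$ through the $\mathcal D^jc$, and $c$ through the $r_i$. These finitely many relations can be specialized at all but finitely many values of $t$. Specialize them at $t=x_1$, where $x=x^{(m)}$ for a suitable $m$. At this value $\mathcal D$ annihilates $\eta_b(x)$, and hence $H(x,\theta)$. By \eqref{eq:kernel}, all the $\mathcal D^jc$, and therefore all the $r_i$, are orthogonal to $H(x,\theta)$. Since $c\cdot h(x,\cdot)$ is nonnull, so is some $r_i\cdot h(x,\cdot)$.

Now $b_0+b_1x_1$ differs from $\eta=\eta_b(x)$ by a constant. Taking a real or imaginary part, we obtain a nonzero polynomial $\psi(y,\eta)$ in $\eta$, with coefficients in the span $V_m$ of the $h_j(x^{(m)},\cdot)$, such that $\E_{G(\eta),\phi}[\psi(Y,\eta)]=0$. This holds on an interval, and so on $I$.

One index $m$ and one degree $d$ serve for uncountably many $\phi$. Let $v$ be a basis of $V_m$. The Gram matrix in $L^2[1/3,2/3]$ of the functions $\mu\mapsto g(\mu)^l\E_{\mu,\phi}[v_j]$, $l\leqslant d$, is analytic in $\phi$. It is singular for uncountably many $\phi$, and therefore for all $\phi>0$. An analytic kernel vector gives (R).
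\end{proof}

\section{The relation forces an algebraic link}\label{sec:rigid}

\begin{theorem}\label{thm:rigid}
A real-analytic function $g$ on $(0,1)$ that satisfies (R) is algebraic.
\end{theorem}

We first fix notation. Put $z=\log\{y/(1-y)\}$ and
\[
F(\alpha,\phi)=B(\alpha,\beta)\,\E_{\mu,\phi}[v]=\int_\R v\,e^{\alpha z}(1+e^z)^{-\phi}\dd z .
\]
Condition (R) becomes
\begin{equation}\label{eq:R}
\sum_{l=0}^dg(\alpha/\phi)^l\,c_l(\phi)\cdot F(\alpha,\phi)=0,\qquad0<\alpha<\phi .
\end{equation}
Passing to a subspace, we may assume that the values of the $c_l$ span $\R^N$. By uniqueness of Laplace transforms, $c_l(\phi)\cdot F(\cdot,\phi)\not\equiv0$ whenever $c_l(\phi)\neq0$.

We use two properties of $F$. The first is the recurrence
\begin{equation}\label{eq:rec}
F(\alpha,\phi)=F(\alpha,\phi+1)+F(\alpha+1,\phi+1).
\end{equation}
The second is that the singular parts of $F$ at $\alpha=0$ and at $\beta=0$ do not depend on $\phi$:
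\begin{equation}\label{eq:split}
F=S(\alpha)+\widetilde S(\beta)+R(\alpha,\beta),\qquad
S(\alpha)=\int_{-\infty}^0v\,e^{\alpha z}\dd z,\quad
\widetilde S(\beta)=\int_0^\infty v\,e^{-\beta z}\dd z .
\end{equation}
Here $S$ and $\widetilde S$ are holomorphic in the right half-plane, while
\[
R=\int_{-\infty}^0v\,e^{\alpha z}\{(1+e^z)^{-\phi}-1\}\dd z+\int_0^\infty v\,e^{-\beta z}\{(1+e^{-z})^{-\phi}-1\}\dd z
\]
is holomorphic for ${\rm Re}\,\alpha>-1$, ${\rm Re}\,\beta>-1$.

Let $\mathcal M$ be the field of convergent Laurent series at $0$ with finite principal part. Its algebraic closure is the field $\mathcal P$ of convergent Puiseux series. We view both as fields of germs at $0^+$. On a real domain, ``meromorphic'' will mean a quotient of complex-valued real-analytic functions.

\begin{proposition}\label{prop:puiseux}
Under (R), the germ of $g$ at $0^+$ belongs to $\mathcal P$.
\end{proposition}

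The idea is as follows. If the conclusion fails, then each $c_l\cdot F$ is a rational expression in functions of $\alpha$, functions of $\phi$, and a restricted class of functions of $\alpha/\phi$. Such expressions cannot reproduce the decay $\phi^{-\alpha}$ of a beta integral.

\begin{proof}
{\bf Step 1: fields of functions.} Let $\mathcal L$ be the field of functions meromorphic on some sector $\{0<\alpha<\varepsilon\phi\}$, two functions being identified if they agree on a smaller sector. In the coordinates $(\alpha,\mu)$, such a sector is the product $(0,\infty)\times(0,\varepsilon)$. In these coordinates define the commuting derivations $D_\alpha=\alpha\,\partial/\partial\alpha$ and $D_\mu=\mu\,\partial/\partial\mu$. In the coordinates $(\alpha,\phi)$ they are $\alpha\partial_\alpha+\phi\partial_\phi$ and $-\phi\partial_\phi$. Consider four subfields of $\mathcal L$:
\begin{itemize}
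\item $\mathcal B$, generated by the analytic functions that extend analytically to a neighborhood of the half-line $\{\alpha=0,\ \phi>0\}$;
\item $\mathcal O=\ker D_\mu$, the meromorphic functions of $\alpha\in(0,\infty)$ alone;
\item $\mathcal A$, the elements that are algebraic over the compositum $\mathcal B\mathcal O$;
\item $\mathcal W=\mathcal A\cap\ker D_\alpha$, the elements of $\mathcal A$ that depend on $\mu$ alone.
\end{itemize}
All four are stable under both derivations. The field $\mathcal B$ contains the entries of $c_l$ and of $F-S$, and $m(\mu)$ for each $m\in\mathcal M$. The entries of $S$ lie in $\mathcal O$. By \eqref{eq:R}, $g=g(\mu)$ is a root of the nonzero polynomial
\[
\Pi(t)=\sum_l(c_l\cdot F)\,t^l ,
\]
so $g\in\mathcal W$.

For all $\lambda$ outside a countable set, a given nonzero element of $\mathcal L$ restricts on the line $\phi=\lambda$ to a nonzero germ at $\alpha=0^+$. Elements of $\mathcal B$ restrict to elements of $\mathcal M$. Consequently, functions of $\mu$ that are algebraically dependent over $\mathcal B$ are algebraically dependent over $\mathcal M$. It therefore suffices to show that $g$ is algebraic over $\mathcal B$. \emph{Assume that it is not.}

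Let $w\in\mathcal W$, and choose $e_1,\dots,e_k\in\mathcal O$ such that $w$ is algebraic over $\mathcal B(e_1,\dots,e_k)$. We record two consequences.
\begin{itemize}
\item[(W1)] For $\lambda$ outside a countable set, the germs $s\mapsto w(s/\lambda)$ are all algebraic over the same field $\mathcal M(e_1,\dots,e_k)$. This follows by restriction to $\phi=\lambda$.
\item[(W2)] The functions $w,D_\mu w,\dots,D_\mu^kw$ are algebraically dependent over $\mathcal M$. Indeed, these $k+1$ functions are algebraic over the $D_\mu$-stable field $\mathcal B(e_1,\dots,e_k)$.
\end{itemize}

\medskip
{\bf Step 2: a derivation.} Choose a transcendence basis $\mathcal E\subset\mathcal O$ of $\mathcal A$ over $\mathcal B$. Each partial derivative $\partial/\partial e$, $e\in\mathcal E$, extends uniquely to a derivation of $\mathcal A$ that vanishes on $\mathcal B$. Since $g$ is transcendental over $\mathcal B$, one of them, say $\delta$, has $\delta g\neq0$. The commutator of $\delta$ and $D_\mu$ vanishes on $\mathcal B$ and on $\mathcal E$, and hence on $\mathcal A$. In particular, $\delta\mathcal O\subset\mathcal O$.

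We claim that, for each $w\in\mathcal W$,
\begin{equation}\label{eq:separate}
\delta w=\sum_{i=1}^r a_i(\alpha)\,u_i(\mu)\qquad\text{with }a_i\in\mathcal O,\ u_i\in\mathcal W .
\end{equation}
Take a polynomial relation of least total degree in (W2), and apply $\delta$. This gives a nontrivial homogeneous linear differential equation in $\mu$ for $u=\delta w$, with coefficients that depend on $\mu$ alone. The functions $u(\alpha,\cdot)$, defined for $\alpha$ outside a countable set, therefore span a finite-dimensional space. Let $u_1,\dots,u_r$ be a basis and write $u=\sum a_i(\alpha)u_i(\mu)$. Each $a_i$ is a linear combination of functions $u(\cdot,\mu_j)$ at suitable points $\mu_j$, so $a_i\in\mathcal O$. The $a_i$ are linearly independent over $\C$, so their Wronskian is nonzero. Solving the equations
\[
D_\alpha^ju=\sum_i(D_\alpha^ja_i)\,u_i,\qquad0\leqslant j<r,
\]
shows that $u_i\in\mathcal A$. This proves \eqref{eq:separate}.

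Let $\mathcal F\subset\mathcal A$ be the field generated by $\mathcal O$, $\mathcal W$ and the entries of the $c_l$. By \eqref{eq:separate}, $\delta\mathcal F\subset\mathcal F$. Moreover $\delta(c_l\cdot F)=c_l\cdot\delta S\in\mathcal F$, so the polynomial $\delta\Pi$ obtained by applying $\delta$ to the coefficients lies in $\mathcal F[t]$. We have $\Pi(g)=0$ and
\[
\delta\bigl(\Pi^{(j)}(g)\bigr)=\Pi^{(j+1)}(g)\,\delta g+(\delta\Pi)^{(j)}(g).
\]
Since $\delta g\neq0$, induction gives $\Pi^{(j)}(g)\in\mathcal F$ for all $j$. By Taylor's formula,
\begin{equation}\label{eq:inF}
c_l\cdot F\in\mathcal F,\qquad l=0,\dots,d .
\end{equation}

\medskip
{\bf Step 3: use of the recurrence.} Let $\mathcal C$ be the field of germs at $\phi=+\infty$ of meromorphic functions on real half-lines, and let $\mathcal M_\infty=\{m(1/\phi):m\in\mathcal M\}$. Call a function $f(\alpha,\phi)$ \emph{small} if the germs $f(\alpha,\cdot)\in\mathcal C$, with $\alpha>0$ outside some countable set, generate a field of finite transcendence degree over $\mathcal M_\infty$.

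Rational operations preserve smallness. Functions of $\alpha$ alone and functions of $\phi$ alone are small. Elements of $\mathcal W$ are small by (W1), applied with $s=1/\phi$ and $\lambda=1/\alpha$. By \eqref{eq:inF}, each $c_l\cdot F$ is small. The shifts $\alpha\mapsto\alpha+1$ and $\phi\mapsto\phi+1$ also preserve smallness, the latter because it is an automorphism of $\mathcal C$ that maps $\mathcal M_\infty$ onto itself.

Consider the $\mathcal C$-vector space
\[
\Lambda=\{q\in\mathcal C^N:\ q\cdot F\text{ is small}\},
\]
which contains the $c_l$. If $q\in\Lambda$ and $f=q\cdot F$, then \eqref{eq:rec} gives
\[
q(\phi+1)\cdot F(\alpha,\phi)=f(\alpha,\phi+1)+f(\alpha+1,\phi+1).
\]
Thus $\Lambda$ is stable under $\phi\mapsto\phi+1$. By uniqueness of the reduced echelon basis, the vectors of that basis have period one.

\medskip
{\bf Step 4: the contradiction.} Let $V_0$ be the space of those $a\in\C^N$ for which $a\cdot S$ extends holomorphically to a neighborhood of $0$. It is a proper subspace. Otherwise $F\in\mathcal B^N$, and $g$ would be algebraic over $\mathcal B$. The $c_l$ are analytic and their values span, so some $c_l(\phi)$ lies outside $V_0$ for all $\phi$ off a discrete set. Hence some periodic basis vector $q$ of $\Lambda$ has $q(\phi_0)\notin V_0$ at a large point $\phi_0$ where $q$ is analytic.

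Put $f=q\cdot F$. At the points $\phi\in\phi_0+\mathbb N$, the function $f$ is the beta integral of the fixed function $q(\phi_0)\cdot v$. By Lemma~\ref{lem:decay}, there are integers $n_k\to\infty$ such that
\[
|f(\alpha,\phi_0+n_k)|=n_k^{-\alpha+o(1)}
\]
for a set of $\alpha$ of positive measure. Given $r$, choose $\alpha_1,\dots,\alpha_r$ in this set, outside the countable set in the definition of smallness, so that $1,\alpha_1,\dots,\alpha_r$ are linearly independent over $\mathbb Q$.

A nonzero element of $\mathcal M_\infty$ is asymptotic to a multiple of an integer power of $\phi$. Take any nonzero polynomial in $f(\alpha_1,\cdot),\dots,f(\alpha_r,\cdot)$ with coefficients in $\mathcal M_\infty$. Along $\phi_0+n_k$, its terms have sizes $n_k^{\sigma+o(1)}$ with distinct exponents $\sigma$, so they cannot cancel. These $r$ germs are therefore algebraically independent over $\mathcal M_\infty$. Since $r$ is arbitrary, $f$ is not small. This contradicts $q\in\Lambda$.
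\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Assume that $g$ is not algebraic. We first show that $S\in\mathcal P^N$. For each $\phi>0$, Proposition~\ref{prop:puiseux} shows that
\[
a_\phi(\alpha)=\sum_lg(\alpha/\phi)^lc_l(\phi)
\]
belongs to $\mathcal P^N$. By \eqref{eq:R} and \eqref{eq:split}, $a_\phi\cdot S=-a_\phi\cdot(F-S)\in\mathcal P$. If the vectors $a_\phi$ span $\mathcal P^N$ over $\mathcal P$, then $S\in\mathcal P^N$.

If they do not, there is a nonzero $e\in\mathcal P^N$, convergent on some $(0,\varepsilon)$, with $a_\phi\cdot e=0$ for every $\phi$. By analytic continuation in $\alpha$,
\[
\sum_lg(\mu)^l\,c_l(\phi)\cdot e(\mu\phi)=0,\qquad0<\mu<1,\quad0<\phi<\varepsilon .
\]
Since the values of the $c_l$ span, some $c_l(\phi)\cdot e$ is a nonzero series for all $\phi$ off a discrete subset of $(0,\infty)$. The entries of $e(\mu\phi)$ are tame in the sense of Lemma~\ref{lem:zoom}. That lemma shows that $g$ is algebraic, contrary to the assumption.

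Hence $S\in\mathcal P^N$. Condition (R) is invariant under $(y,\mu)\mapsto(1-y,1-\mu)$, so $\widetilde S\in\mathcal P^N$ as well. Since $R$ is holomorphic at $(0,0)$, the entries of
\[
F(\mu\phi,\phi)=S(\mu\phi)+\widetilde S((1-\mu)\phi)+R(\mu\phi,(1-\mu)\phi)
\]
are tame. Lemma~\ref{lem:zoom}, applied now to \eqref{eq:R}, shows that $g$ is algebraic. This contradiction proves the theorem.
\end{proof}

\section{Nonexistence of estimators for transcendental links}\label{sec:negative}

We identify a regular design with its density.

\begin{lemma}\label{lem:perturb}
Let $g$ be transcendental, and let $\mathcal H$ be a finite-dimensional space of admissible functions containing the constants. The nonsingular parameters form a dense open subset of $\Theta$. Let $\theta$ be one of them and let $f$ be a regular design. For every $\theta'$ near $\theta$ there is a regular design $f'$ such that $(\theta',f')$ and $(\theta,f)$ give the same expectations on $\mathcal H$. Moreover, $f'\to f$ uniformly as $\theta'\to\theta$.
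\end{lemma}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:reduction} and Theorem~\ref{thm:rigid}. Let $H$ be as in Section~\ref{sec:reduction}. The entries of $H(\cdot,\theta)$ are linearly independent in $L^2(\mathcal X)$. So there is a vector $u$ of polynomials for which $A(\theta)=\int H(x,\theta)u(x)^\top\dd x$ is invertible. Put
\[
f'=f+u^\top A(\theta')^{-1}\int\{H(x,\theta)-H(x,\theta')\}f(x)\dd x .
\]
The expectations agree. In particular $\int f'=1$, because $1\in\mathcal H$. Finally $f'\to f$ uniformly, so $f'>0$ for $\theta'$ near $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show that (c) fails for a transcendental link. Suppose that a procedure is Fisher consistent on a nonempty open set $U$. We construct pairs $(\theta_k,f_k)$, with $\theta_k\in U$ and $f_k$ regular, and functions $h_1,h_2,\dots$ with two properties. Under $(\theta_k,f_k)$, the first $k$ requests are $h_1,\dots,h_k$. The parameter $\theta_k$ is nonsingular for $\mathcal H_k={\rm span}(1,h_1,\dots,h_k)$.

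Start with any $\theta_0\in U$ and the uniform density $f_0$. Given $(\theta_k,f_k)$, Lemma~\ref{lem:perturb} provides pairs with a different $b$ and the same first $k$ answers. The procedure therefore cannot stop, and it requests some $h_{k+1}$. By the same lemma, we can choose $(\theta_{k+1},f_{k+1})$ with the same expectations on $\mathcal H_k$, with $\theta_{k+1}$ nonsingular for $\mathcal H_{k+1}$, and with
\[
|\theta_{k+1}-\theta_k|+\|f_{k+1}-f_k\|_\infty\leqslant\varepsilon2^{-k}.
\]
For small $\varepsilon$, the pairs converge to a parameter in $U$ and a regular design. By continuity, the limit gives the same first $k$ answers as $(\theta_k,f_k)$, for every $k$. The procedure never stops on this input, which is a contradiction.
\end{proof}

For a fixed list of smooth averages, we can pass from Fisher consistency to ordinary consistency and let the final formula depend on $n$.

\begin{theorem}\label{thm:sample}
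Let $g$ be transcendental. Let $h=(h_1,\dots,h_k)$ be continuously differentiable on $\mathcal X\times(0,1)$, with each $h_j^2$ admissible, and let $\overline h_n$ be its sample average. Let $U\subset\Theta$ be nonempty and open. There is no sequence of measurable maps $\xi_n$ such that $\xi_n(\overline h_n)\to b$ in probability for all $\theta\in U$ and all regular designs.
\end{theorem}

\begin{proof}
We may assume that $1,h_1,\dots,h_k$ are linearly independent. Lemma~\ref{lem:perturb} gives two laws, with parameters in $U$, regular designs and different $b$, under which $h$ has the same mean $t$. Both covariance matrices of $h$ are nonsingular.

The partial derivatives of $h$ at the various interior points span $\R^k$, since no nontrivial combination of the $h_j$ is constant. The sum of $k$ copies of $h$ is therefore a submersion somewhere, and its law has a nonzero absolutely continuous component. For sums of independent, identically distributed, square-integrable vectors with this property, the central limit theorem holds in total variation (Prokhorov's theorem; see \citealp{Bally}, for the multivariate form).

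The total variation distance between the two laws of $\sqrt n(\overline h_n-t)$ thus converges to that between two nonsingular normal laws, which is less than one. A consistent estimator would force this distance to tend to one.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For beta regression with an analytic link, unknown constant precision and unknown design, there are two possibilities. If the link is algebraic, iterated transformed scores identify the parameters from finitely many moments on each compact set, and two passes through the data give efficiency for designs with a density. Otherwise no finite sequence of admissible averages determines the coefficients for all designs. The negative conclusion carries over to any larger model that contains this one, such as a model with covariate-dependent precision.

The results have limits. The map $\xi$ of Theorem~\ref{thm:positive} need not be given by a short formula as in Example~\ref{ex:explicit}, and we give no bound on the degree $L$. Finite-sample performance has not been studied. The nonexistence theorems do not cover known designs, averages over pairs of observations, or averaged functions that change with $n$, as in kernel smoothing.

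\begin{thebibliography}{99}

\bibitem[Ax(1971)]{Ax}
Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics}, 93, 252--268.

\bibitem[Bally and Caramellino(2016)]{Bally}
Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2442--2485.

\bibitem[Brouste et al.(2020)]{Brouste}
Brouste, A., Dutang, C. and Rohmer, T. (2020). Closed-form maximum likelihood estimator for generalized linear models in the case of categorical explanatory variables: application to insurance loss modeling. \emph{Computational Statistics}, 35, 689--724.

\bibitem[Chen and Xiao(2022)]{ChenXiao}
Chen, P. and Xiao, X. (2022). Novel closed-form point estimators for the beta distribution. arXiv:2210.05536.

\bibitem[Ebner et al.(2023)]{Ebner}
Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

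\bibitem[Erdogdu et al.(2019)]{Erdogdu}
Erdogdu, M. A., Bayati, M. and Dicker, L. H. (2019). Scalable approximations for generalized linear problems. \emph{Journal of Machine Learning Research}, 20, 1--45.

\bibitem[Ferrari and Cribari-Neto(2004)]{Ferrari}
Ferrari, S. and Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. \emph{Journal of Applied Statistics}, 31, 799--815.

\bibitem[Frongillo and Kash(2021)]{Frongillo}
Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 857--879.

\bibitem[Huggins et al.(2017)]{Huggins}
Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

\bibitem[Levin(1980)]{Levin}
Levin, B. Ja. (1980). \emph{Distribution of Zeros of Entire Functions}, revised edition. American Mathematical Society.

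\bibitem[Papadatos(2022)]{Papadatos}
Papadatos, N. (2022). On point estimators for Gamma and Beta distributions. arXiv:2205.10799.

\bibitem[Tamae et al.(2020)]{Tamae}
Tamae, H., Irie, K. and Kubokawa, T. (2020). A score-adjusted approach to closed-form estimators for the gamma and beta distributions. \emph{Japanese Journal of Statistics and Data Science}, 3, 543--561.

\bibitem[Teplitsky and Zimmerman(2026)]{Teplitsky}
Teplitsky, Y. and Zimmerman, R. (2026). An asymptotic framework for closed-form estimators from surrogate estimating equations. arXiv:2611.08746.

\bibitem[Timorin(2012)]{Timorin}
Timorin, V. (2012). Planarizations and maps taking lines to linear webs of conics. \emph{Mathematical Research Letters}, 19, 899--907.

\bibitem[Vila et al.(2025)]{Vila}
Vila, R., Saulo, H., Quintino, F. and Ramos, P. L. (2025). A transformed-score approach to closed-form and one-step efficient estimation for the beta distribution. arXiv:2508.12169.

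\bibitem[Washio et al.(1956)]{Washio}
Washio, Y., Morimoto, H. and Ikeda, N. (1956). Unbiased estimation based on sufficient statistics. \emph{Bulletin of Mathematical Statistics}, 6, 69--93.

\bibitem[Wijsman(1958)]{Wijsman}
Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Annals of Mathematical Statistics}, 29, 1028--1045.

\bibitem[Ye and Chen(2017)]{YeChen}
Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. \emph{The American Statistician}, 71, 177--181.

\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

The first lemma is used in Section~\ref{sec:reduction} and the other two in Section~\ref{sec:rigid}.

\begin{lemma}\label{lem:constants}
Let $\K$ be the field of meromorphic functions of $(b_0,b_1)$ on a bidisc, and let $\mathcal D=\partial_1-t\partial_0$, where $\partial_j=\partial/\partial b_j$. If $f\in\K(t)$ and $\mathcal Df=0$, then $f\in\C(t,b_0+b_1t)$.
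\end{lemma}

\begin{proof}
Expand $f=\sum_{k\geqslant k_0}f_kt^k$ with $f_k\in\K$. Then $\partial_1f_{k_0}=0$ and $\partial_1f_k=\partial_0f_{k-1}$ for $k>k_0$. By induction $f_k\in\K_0[b_1]$, where $\K_0$ is the field of meromorphic functions of $b_0$.

A rational function whose Laurent coefficients lie in a subfield is rational over that subfield, because a denominator is found by solving linear equations in those coefficients. Hence $f\in\K_0(b_1,t)=\K_0(u,t)$, where $u=b_0+b_1t$. In the coordinates $(b_0,u,t)$ we have $\mathcal D=-t\,\partial/\partial b_0$. So $f$ does not depend on $b_0$, and fixing a generic value of $b_0$ gives $f\in\C(u,t)$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $v$ be a complex-valued function, integrable under every beta law, and define $F$ and $S$ as in Section~\ref{sec:rigid}. Suppose that $S$ does not extend holomorphically to a neighborhood of $0$. For each $\phi_0>0$ there are integers $n_k\to\infty$ such that
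\[
\frac{\log|F(\alpha,\phi_0+n_k)|}{\log n_k}\longrightarrow-\alpha
\qquad\text{for almost every }\alpha\in[0.95,1.05].
\]
\end{lemma}

\begin{proof}
For $n\geqslant2$, the function $f_n(\alpha)=n^\alpha F(\alpha,\phi_0+n)$ is holomorphic on $|\alpha-1|\leqslant0.6$. For $0<s<m$ we have $e^{sz}(1+e^z)^{-m}\leqslant(s/m)^s$. Take $s={\rm Re}\,\alpha-\varepsilon$ and $m=\phi_0+n-1$, where $0<\varepsilon<0.4$. For large $n$ this gives
\begin{equation}\label{eq:upper}
\max_{|\alpha-1|\leqslant0.6}|f_n(\alpha)|\leqslant Cn^\varepsilon\int_\R|v|\,e^{\varepsilon z}(1+e^z)^{-1}\dd z=O(n^\varepsilon).
\end{equation}

Let $A_n$ be the maximum of $|f_n|$ on $|\alpha-1|\leqslant0.05$, attained at $\alpha_n$. Suppose that $A_n=O(n^{-\kappa})$ for some $\kappa>0$. Then the series $\sum_{n\geqslant3}F(\alpha+1,\phi_0+n)$ converges uniformly on a disc about $\alpha=0$. For small $\alpha>0$ it telescopes to $F(\alpha,\phi_0+2)$, by \eqref{eq:rec} and because $F(\alpha,\phi)\to0$ as $\phi\to\infty$. By \eqref{eq:split}, $S$ would then be holomorphic at $0$. So there is no such $\kappa$, and by \eqref{eq:upper} we have $A_n=n^{o(1)}$ along a subsequence.

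We now use Cartan's estimate \citep[Chapter I, Theorem 11]{Levin}. Let $f$ be holomorphic on $|w|\leqslant2e\varrho$ with $f(0)=1$, and let $0<\gamma<1$. Then
\[
\log|f(w)|\geqslant-\Bigl(2+\log\frac{3e}{2\gamma}\Bigr)\log\max_{|w'|\leqslant2e\varrho}|f(w')|
\]
on $|w|\leqslant\varrho$, outside discs whose radii sum to at most $4\gamma\varrho$.

Apply this to $f_n(\alpha_n+w)/f_n(\alpha_n)$ with $\varrho=0.1$. The larger disc lies in $|\alpha-1|\leqslant0.6$, and the smaller one contains $[0.95,1.05]$. Along the subsequence, the logarithm of the maximum is $o(\log n)$. Since $\gamma$ is arbitrary, this and \eqref{eq:upper} show that $\log|f_n|/\log n\to0$ in measure on the interval. A further subsequence converges almost everywhere.
\end{proof}

Call a function $H(\mu,\phi)$ \emph{tame} if, for $\mu\in[1/3,2/3]$ and small $\phi>0$,
\[
H(\mu,\phi)=\sum_{k\geqslant k_0}r_k(\mu)\,\phi^{k/q}.
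\]
Here $q$ is a positive integer, each $r_k$ is a complex-valued algebraic function analytic on $(0,1)$, and $\sup_{[1/3,2/3]}|r_k|$ grows at most geometrically.

\begin{lemma}\label{lem:zoom}
Let $g$ be analytic on $(0,1)$, and let $H=(H_1,\dots,H_N)$ have tame entries. Suppose that, for each $\phi$ in a sequence tending to $0$, there are $a_0,\dots,a_d\in\C^N$ such that
\[
\sum_{l=0}^dg(\mu)^l\,a_l\cdot H(\mu,\phi)=0\quad\text{on }[1/3,2/3]
\]
and some $a_l\cdot H(\cdot,\phi)$ is not identically zero. Then $g$ is algebraic.
\end{lemma}

\begin{proof}
The tame functions form a vector space over the convergent Puiseux series in $\phi$. Their inner products and norms in $L^2[1/3,2/3]$ are such series. The Gram--Schmidt process therefore gives tame functions $E_1,\dots,E_r$ that, for each small $\phi$, form an orthonormal basis of the span of the $H_j(\cdot,\phi)$. Having norm one, they contain no negative powers of $\phi$. As $\phi\to0$, they converge uniformly to orthonormal algebraic functions $E_1^0,\dots,E_r^0$.

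Write each relation as $\sum_{l,i}a_{li}\,g^lE_i=0$, normalized so that $\sum|a_{li}|^2=1$, and pass to a subsequence along which the coefficients converge. In the limit,
\[
\sum_lg^l\sum_ia_{li}^0E_i^0=0 ,
\]
and the inner sums are algebraic functions that are not all zero. Hence $g$ is algebraic.
\end{proof}

\end{document}
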